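# How Large Is Privacy ∩ Fairness?

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Cummings, Gupta, Kimpara and Morgenstern [1] show that a differentially private algorithm cannot *always* release a non-trivial, exactly fair classifier. We ask how *often* it can. For finite feature spaces and almost every population, we find the exact large-sample probability at every privacy level.

A record is $z=(y,x,a)$, with label $y\in\{0,1\}$, features $x\in X$ and protected attribute $a\in\{0,1\}$. A classifier $h:X\times\{0,1\}\to[0,1]$ gives the probability of predicting 1. Its error on a population $D$ is $\ell^D(h)=\mathbb E|h(x,a)-y|$. Let $p_a>0$ be the mass of the positives ($y=1$) of group $a$, and let $P_a$ be the law of their features.

The sample $Z$ consists of a Poisson($n$) number of independent records from $D$. Let $\gamma_a^Z(h)$ be the mean of $h$ over the positives of group $a$ in $Z$. The violation of equal opportunity [2] is
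$$\Gamma^Z(h)=|\gamma_0^Z(h)-\gamma_1^Z(h)|,$$
taken to be 1 if a mean is undefined. We define $\gamma_a^D$ and $\Gamma^D$ likewise.

**Definition 1 (Private learner).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(Z)\in S]\le e^\epsilon\Pr[\mathcal A(Z')\in S]+\delta$ for every event $S$, whenever $Z'$ arises from $Z$ by adding or removing one record. A *private learner* is a sequence of $(\epsilon,\delta_n)$-private algorithms $\mathcal A_n$ with $\delta_n\to0$. It is *pure* if $\delta_n=0$. Throughout, $\epsilon>0$, $X$ and $D$ are fixed as $n\to\infty$, and
$$q=e^{-\epsilon},\qquad \tau=\frac{1-q}{1+q}=\tanh(\epsilon/2).$$

**Definition 2 (Non-trivial classifier).** We call $h$ *$c$-non-trivial* if $h(\cdot,a)$ has variance at least $c$ under $P_a$, for both $a$.

**Definition 3 (Generic population).** For finite $X$, we call $D$ *generic* if no nonzero homogeneous polynomial with rational coefficients vanishes at $(D(z))_z$. Lebesgue-almost every $D$ is generic.

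**Definition 4 (Value).** For tolerances $\alpha_n\ge0$, the *value* is the supremum, over $c>0$ and all private learners, of
$$\limsup_{n\to\infty}\Pr\big[h=\mathcal A_n(Z)\text{ is $c$-non-trivial and }\Gamma^Z(h)\le\alpha_n\big].$$
The learners may be tailored to $D$.

**Theorem 1.** Let $2\le|X|<\infty$ and let $D$ be generic.

(a) If $\alpha_n=o(n^{-2})$, and in particular for exact fairness, the value is
$$\pi=\max\Big\{\frac{2\tau^3}{3-\tau^2},\ \frac{2\tau^4}{1+\tau}\Big\}.$$

(b) If $n^2\alpha_n\to\infty$ and $n\alpha_n\to0$, the value is $\tau^3$.

Both values are attained by pure learners that do not know $D$.

The answer depends on neither $X$ nor $D$. Although fairness is a single equation, it costs three powers of $\epsilon$: we have $\pi\sim\epsilon^3/12$ as $\epsilon\to0$. As $\epsilon\to\infty$ we have $1-\pi\sim7e^{-\epsilon}$. Numerically, $\pi\approx0.07$ at $\epsilon=1$ and $\pi>0.99$ at $\epsilon=7$. The two terms come from different algorithms, which trade places at $e^\epsilon=2+\sqrt5$.

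The question needs finite samples. The impossibility proof in [1] treats databases as distributions, with neighbors close in statistical distance. In that model the output laws of a purely private algorithm all have the same null sets. For finite $X$, each non-trivial $h$ is exactly fair on only a null set of populations. By Fubini's theorem, the probability there is zero for almost every $D$.

Sections 2 and 3 prove Theorem 1. Section 4 adds the requirement of optimal accuracy, and Section 5 treats infinite feature spaces.

## 2 Exceeding probability π is impossible

In this section $X$ is finite and $D$ has full support. We identify $Z$ with its vector of counts in $\mathbb Z^d$, where $d=4|X|$, and write $|\cdot|$ for the $\ell_1$ norm. Each classifier is fair on some set of lattice points, and we bound how much a private algorithm can concentrate on such a set.

**Definition 5 (Capacity).** A summable $\psi:\mathbb Z^d\to[0,\infty)$ is *smooth* if $\psi(v')\ge q\psi(v)$ whenever $|v-v'|=1$. For $S\subseteq\mathbb Z^d$, let $\operatorname{cap}(S)$ be the supremum of $\sum_S\psi/\sum\psi$ over nonzero smooth $\psi$.

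Capacity is monotone and invariant under translation. A *slice* along a set $I$ of coordinates is obtained by fixing all the other coordinates. Smooth functions restrict to smooth functions. Hence if $S$ meets every slice along $I$ in a set of capacity at most $\kappa$, computed in $\mathbb Z^I$, then $\operatorname{cap}(S)\le\kappa$.

**Lemma 1.** Let $S_{n,h}\subseteq\mathbb Z^d$ depend measurably on $h$. Suppose that for each $R$ and all large $n$, we have $\operatorname{cap}(S_{n,h}\cap Q)\le\kappa$ for every $h$ and every cube $Q$ of side $R$. Then every private learner satisfies
$$\limsup_n\Pr[Z\in S_{n,\mathcal A_n(Z)}]\le\kappa .$$

**Proof.** For summable $\psi\ge0$, define
$$\operatorname{def}(\psi)=\sum_{|s-s'|=1}\big(q\psi(s)-\psi(s')\big)_+,\qquad \bar\psi(v)=\sup_s q^{|v-s|}\psi(s),$$
where the sum is over ordered pairs. The function $\bar\psi$ is smooth and dominates $\psi$. Along a shortest path $s_0,\dots,s_L=v$,
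$$q^L\psi(s_0)-\psi(v)=\sum_{i=1}^L q^{|v-s_i|}\big(q\psi(s_{i-1})-\psi(s_i)\big).$$
Hence $\bar\psi(v)-\psi(v)\le\sum_{|s-s'|=1}q^{|v-s'|}(q\psi(s)-\psi(s'))_+$. Summing over $v$ and using $\sum_vq^{|v|}=\tau^{-d}$ gives
$$\sum_S\psi\le\operatorname{cap}(S)\Big(\sum\psi+\tau^{-d}\operatorname{def}(\psi)\Big).$$

Apply this to $\psi\mathbf 1_Q$ for each cube $Q$ of a randomly shifted grid of side $R$. An edge is cut with probability $1/R$, so for large $n$,
$$\sum_{S_{n,h}}\psi\le\kappa\Big(1+\frac{2d}{R\tau^{d}}\Big)\sum\psi+\kappa\tau^{-d}\operatorname{def}(\psi).\tag{1}$$

Let $m(v)=\Pr[Z=v]$. Let $k_v$ be the density of $\mathcal A_n(v)$ with respect to a measure dominating these countably many laws. Put $\psi_h(v)=m(v)k_v(h)$, and $\psi_h(v)=0$ if $v$ has a negative coordinate.

For neighboring databases, privacy gives $\int(qk_v-k_{v'})_+\le\delta_n$. Therefore
$$\int\operatorname{def}(\psi_h)\le\sum_{|v-v'|=1}\big(m(v)\delta_n+(m(v)-m(v'))_+\big)\le2d\delta_n+O(n^{-1/2}),$$
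because a Poisson law with mean $\Theta(n)$ is within $O(n^{-1/2})$ of its unit shift in total variation. Integrate (1) with $\psi=\psi_h$ over $h$, let $n\to\infty$, and then let $R\to\infty$. □

Let $\mu(v)=\tau^4q^{|v|}$ be the law of four independent two-sided geometric variables. Let $T(u)$ be the total variation distance between $\mu$ and its translate by $u\in\mathbb Z^4$. Call $u$ *long* if it has at least three nonzero entries, or has two nonzero entries that are not both $\pm1$. The Appendix verifies that
$$T(u)\ge\tau\ \text{ for }u\ne0,\qquad T(u)\ge\tfrac12\tau(3-\tau^2)\ \text{ for long }u,\tag{2}$$
with equality at $(1,0,1,0)$ and $(1,-1,1,-1)$ respectively.

**Lemma 2.**

(a) A point of $\mathbb Z^r$ has capacity at most $\tau^r$.

(b) A two-point subset of $\mathbb Z^4$ has capacity at most $2\tau^4/(1+\tau)$.

(c) For long $u\in\mathbb Z^4$, the line $\mathbb Zu$ has capacity at most $2\tau^3/(3-\tau^2)$.

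**Proof.** A smooth function satisfies $\psi(s+v)\ge q^{|v|}\psi(s)$. Summing over $v$ gives (a).

For (b), take the points to be $0$ and $u$. Assign each $v$ to the nearer of them, splitting ties equally, and apply the same inequality. By the symmetry $v\mapsto u-v$,
$$\sum\psi\ge\frac{\psi(0)+\psi(u)}2\sum_v\max\{q^{|v|},q^{|v-u|}\}=\frac{\psi(0)+\psi(u)}2\cdot\frac{1+T(u)}{\tau^4}.$$

For (c), let $E=\{v:|v|\le|v-u|\}$. The map $t\mapsto|v+tu|$ is convex, so $E-u\subseteq E$. The set $F=E\setminus(E-u)$ consists of the last norm minimizer on each coset of $\mathbb Zu$. Also $\mu(F)=\mu(E)-\mu(E-u)=T(u)$. Thus
$$\sum_{L\in\mathbb Z^4/\mathbb Zu}q^{\operatorname{dist}(0,L)}=\sum_{v\in F}q^{|v|}=\frac{T(u)}{\tau^4}.\tag{3}$$
The sets $F+tu$ partition $\mathbb Z^4$, so $\sum\psi\ge\tau^{-4}T(u)\sum_t\psi(tu)$. Parts (b) and (c) now follow from (2). □

### 2.1 A bound for any differentiable criterion

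Let $\mathcal H_1\supseteq\mathcal H_2\supseteq\cdots$ be compact sets of classifiers. A *criterion* is a vector-valued function $g(h,v)$ of $h\in\mathcal H_1$ and $v\in(0,\infty)^d$ that is unchanged when $v$ is rescaled, with $g$ and $\nabla_vg$ jointly continuous. This covers every continuously differentiable function of the groups' normalized confusion matrices.

**Definition 6 (Rank).** The *influence* of record $z$ on $h$ is $w_z=\frac{\partial g}{\partial v_z}(h,D)$. The *rank* of $h$ is the dimension over $\mathbb Q$ of the rational span of its influences.

**Lemma 3.** Suppose every $h\in\bigcap_n\mathcal H_n$ with $g(h,D)=0$ has rank at least $r$, and let $\alpha_n=o(1/n)$. Then the output $h$ of any private learner satisfies
$$\limsup_n\Pr[h\in\mathcal H_n\text{ and }|g(h,Z)|\le\alpha_n]\le\tau^r.$$

**Proof.** For $h\in\mathcal H_n$, let
$$S_{n,h}=\{v:|v/n-D|\le n^{-1/3},\ |g(h,v)|\le\alpha_n\},$$
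and let $S_{n,h}$ be empty otherwise. The first condition holds for $v=Z$ with probability tending to 1.

Suppose the hypothesis of Lemma 1 fails for some $\kappa>0$. A cube has finitely many subsets. So along a subsequence there are classifiers $h_n\in\mathcal H_n$ converging to some $h$, points $v_n$, and one fixed finite set $S\ni0$, such that
$$v_n+S\subseteq S_{n,h_n},\qquad\operatorname{cap}(S)>\kappa.$$
Then $h\in\bigcap_n\mathcal H_n$, and $g(h,D)=0$ by continuity. For $u\in S$, the influences on $h$ satisfy
$$\sum_zu_zw_z=\lim_n\, n\big(g(h_n,v_n+u)-g(h_n,v_n)\big)=0.\tag{4}$$

Choose $r$ records with rationally independent influences. By (4), each slice along them contains at most one point of $S$. So $\operatorname{cap}(S)\le\tau^r$ by Lemma 2(a), which is a contradiction when $\kappa=\tau^r$. □

For equal opportunity, take $g(h,v)=\gamma^v_0(h)-\gamma^v_1(h)$. Negative records have no influence, and the record $(1,x,a)$ has influence
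$$w_a(x)=(-1)^a\,\frac{h(x,a)-\gamma^D_a(h)}{p_a}.\tag{5}$$

**Lemma 4.** Let $D$ be generic and let $h$ be non-constant on each group. Then the influences of each group span at least two dimensions over $\mathbb Q$, and $h$ has rank at least 3.

**Proof.** Write $D_a=(D(1,x,a))_x$. By (5), $w_a\ne0$ and $w_a\cdot D_a=0$. If $w_a$ were a multiple of a rational vector, this would contradict genericity. That proves the first claim.

If the rank were 2, with basis $b,b'$, then $w_a=b\xi_a+b'\xi_a'$ for rational vectors $\xi_a,\xi_a'$. These two vectors are linearly independent by the first claim. Eliminating $(b,b')$ from the equations $w_a\cdot D_a=0$ gives
$$(\xi_0\cdot D_0)(\xi_1'\cdot D_1)=(\xi_0'\cdot D_0)(\xi_1\cdot D_1).$$
By genericity, $\xi_0\otimes\xi_1'=\xi_0'\otimes\xi_1$. This makes $\xi_0$ and $\xi_0'$ dependent, a contradiction. □

**Proof of the upper bounds in Theorem 1.** Let every $\mathcal H_n$ be the set of $c$-non-trivial classifiers. Lemmas 3 and 4 give (b).

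For (a), run the proof of Lemma 3 with $\kappa=\pi$ to obtain $h_n,h,v_n$ and $S$. It suffices to show that $\operatorname{cap}(S)\le\pi$. If $h$ has rank at least 4, then $\operatorname{cap}(S)\le\tau^4\le\pi$. Otherwise the rank is 3, and we fix three records with independent influences.

*Case 1: a fourth record has a nonzero influence whose absolute value differs from those three.* The integer relations among the four influences form a group $\mathbb Zu$. The vector $u$ has at least two nonzero entries. If it has exactly two, their absolute values differ. So $u$ is long.

By (4), each slice along these four records meets $S$ inside a translate of $\mathbb Zu$. Lemma 2(c) gives $\operatorname{cap}(S)\le\pi$.

*Case 2: the nonzero influences take only three absolute values.* Each group uses at least two of them, by Lemma 4, so one is shared. Thus there are $x,x'$ and a sign $\sigma$ with $w_0(x)=-\sigma w_1(x')\ne0$.

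Slice along $(1,x,0)$, $(1,x',1)$, and one record for each of the other two absolute values. The relations are now the multiples of $u=(1,\sigma,0,0)$. Suppose a slice contains three points $s+t_iu$ of $S$, and put
$$\phi_n(t)=n^2g(h_n,v_n+s+tu).$$
Then $\phi_n(t_i)\to0$, since $\alpha_n=o(n^{-2})$. But differentiating the two group means twice gives, uniformly on bounded intervals,
$$\phi_n''\to-\frac{2w_0(x)}{p_0}-\frac{2w_1(x')}{p_1}=-2w_0(x)\Big(\frac1{p_0}-\frac\sigma{p_1}\Big).$$
The limit is nonzero because $p_0\ne p_1$. This contradicts the mean value theorem for second divided differences.

So every slice contains at most two points of $S$, and Lemma 2(b) gives $\operatorname{cap}(S)\le\pi$. □

## 3 Reaching probability π with differential privacy

Fix any non-constant $f:X\to\{0,1\}$, such as a predictor trained on other data. Let $s_a$ and $t_a$ count the positives of group $a$ with $f=1$ and $f=0$. One record changes $v=(s_0,t_0,s_1,t_1)$ by at most a unit vector.

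The obvious algorithm adds noise drawn from $\mu$ to $v$ and corrects $f$ as if the noisy counts were true. The noise vanishes with probability $\tau^4$. To do better, we release a classifier that is fair for several count vectors at once. If a formula below is undefined or does not give a classifier, we release a constant.

**Line algorithm.** Let $u=(1,-1,1,-1)$. Choose a coset $L$ of $\mathbb Zu$ with probability proportional to $q^{\operatorname{dist}(v,L)}$. The quantities $m_a=s_a+t_a$ and $e=s_0-s_1$ are constant on $L$. Using their values on $L$, put $b_0=(-e)_+$, $b_1=e_+$ and $M=\max_a(m_a+b_a)$. Release
$$h(x,a)=\frac{m_af(x)+b_a}{M}.$$

**Pair algorithm.** Let $u=(1,0,1,0)$. Choose $\hat v\in\mathbb Z^4$ with probability proportional to $q^{\operatorname{dist}(v,\{\hat v,\hat v+u\})}$. Put $\rho_a(v)=s_a/(s_a+t_a)$ and $\eta_a=\rho_a(\hat v+u)-\rho_a(\hat v)$. Release
$$h(x,a)=\frac12+\frac{\min(\eta_0,\eta_1)}{2\eta_a}\big(f(x)-\rho_a(\hat v)\big).\tag{6}$$

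**Lemma 5.** Both algorithms are $(\epsilon,0)$-private. On every database whose four counts are positive, they are exactly fair with probability at least $2\tau^3/(3-\tau^2)$ and $2\tau^4/(1+\tau)$ respectively.

**Proof.** One record changes each distance by at most 1, and the normalizing constants do not depend on $v$. This proves privacy.

By (2) and (3), the line algorithm picks the coset of $v$ with probability $2\tau^3/(3-\tau^2)$. Then $\gamma^Z_a(h)=(s_a+b_a)/M$, which is the same for both groups.

The normalizing constant of the pair algorithm is $\tau^{-4}(1+T(u))=\tau^{-4}(1+\tau)$. So $v\in\{\hat v,\hat v+u\}$ with probability $2\tau^4/(1+\tau)$, and then $\eta_0,\eta_1>0$. Both rates equal $\frac12$ if $v=\hat v$. Both equal $\frac12+\frac12\min(\eta_0,\eta_1)$ if $v=\hat v+u$. □

**Proof of the lower bounds in Theorem 1.** With probability tending to 1, all four counts are of order $n$. On the events in Lemma 5, the coefficient of $f$ in each group is then bounded below by a positive constant. So the output is $c$-non-trivial for some $c>0$, which proves (a).

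For (b), let $\epsilon_n=(n^2\alpha_n)^{-1/4}$, which tends to 0. Add independent geometric noise at level $\epsilon-\epsilon_n$ to $t_0$, $t_1$ and $s_0-s_1$. Each record affects at most one of these. Add geometric noise at level $\epsilon_n$ to $s_0$. The four results are jointly $(\epsilon,0)$-private and determine a vector $\hat v$. Release (6).

With probability $\tau^3-o(1)$ the first three noises vanish. Then $v=\hat v+Ku$, with $u=(1,0,1,0)$ and $K=O_P(1/\epsilon_n)$. The function $t\mapsto g(h,\hat v+tu)$ vanishes at 0 and 1, and its second derivative is $O(n^{-2})$ for $t=o(n)$. Hence
$$\Gamma^Z(h)=O_P(\epsilon_n^{-2}n^{-2})=o_P(\alpha_n).$$
Non-triviality follows as before. □

## 4 Exact fairness at optimal accuracy

The algorithms above choose their coefficients for arithmetic reasons, and this costs accuracy. If we insist on optimal accuracy, guessing every count becomes optimal.

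**Theorem 2.** Let $X$ be finite and $D$ generic. Suppose that $\ell^D$ has a unique minimizer $h^*$ subject to $\Gamma^D=0$, and that $h^*$ is non-constant on each group. Let $r$ be the number of distinct pairs $(a,h^*(x,a))$. Then $r\in\{4,5\}$.

For any $\alpha_n=o(1/n)$, among private learners with $\ell^D(\mathcal A_n(Z))\to\ell^D(h^*)$ in probability, the maximum of $\limsup_n\Pr[\Gamma^Z(\mathcal A_n(Z))\le\alpha_n]$ is $\tau^r$.

**Proof.** The classifier $h^*$ is a vertex of a cube intersected with a hyperplane, so at most one of its coordinates is fractional. If none were, $P_0(h^*=1)=P_1(h^*=1)$ would contradict genericity. By symmetry, let the fractional coordinate be $\theta=h^*(x^*,0)$. Group 1 then has two values and group 0 has two or three.

*Upper bound.* By genericity, $p_0/p_1$ and the numbers $P_a(x)$, omitting one $x$ per group, are algebraically independent. So the common rate $\gamma=P_1(h^*=1)$ is transcendental over $\mathbb Q(P_0)$. We have
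$$\theta=\frac{\gamma-P_0(h^*=1)}{P_0(x^*)},$$
and $P_0(x^*)$ is irrational. Comparing coefficients of $\gamma$ shows that $1,\gamma,\theta$ are rationally independent. Hence so are $-\gamma$, $\theta-\gamma$ and $1-\gamma$. Since $p_0/p_1$ is transcendental over $\mathbb Q(P_0,P_1)$, equation (5) shows that $h^*$ has rank $r$.

Apply Lemma 3 to $\mathcal H_n=\{h:\ell^D(h)\le\ell^D(h^*)+\beta_n\}$, where $\beta_n\downarrow0$ slowly enough that the output lies in $\mathcal H_n$ with probability tending to 1. The only fair classifier in $\bigcap_n\mathcal H_n$ is $h^*$.

*Lower bound.* A noisy histogram at privacy level $n^{-1/2}$ gives an estimate $\hat D\to D$ in probability. Let $\hat h$ be an optimal vertex of the fair linear program for $\hat D$.

A vanishing change of $\theta$ makes $h^*$ feasible for $\hat D$. So every limit point of $\hat h$, as $\hat D\to D$, is fair and optimal for $D$, and $\hat h\to h^*$ in probability. A vertex has at most one fractional coordinate. So with probability tending to 1, $\hat h$ agrees with $h^*$ except at $(x^*,0)$, where it is fractional.

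Partition the positives by the pair $(a,\hat h(x,a))$. Add geometric noise at level $\epsilon-n^{-1/2}$ to the size of each part. Reset the fractional coordinate to equalize the noisy rates, clipping it to $[0,1]$. The output is $(\epsilon,0)$-private and converges to $h^*$. With probability $\tau^r-o(1)$ all the noises vanish and it is exactly fair. □

Lemma 3 also handles equalized odds, which constrains the gap on the negatives as well as on the positives.

**Corollary 1.** For $X=\{0,1\}$, generic $D$ and $\alpha_n=o(1/n)$, the value for equalized odds is $\tau^8$.

**Proof.** Let $\rho_{ya}=\Pr[x=1\mid y,a]$, and write a non-trivial classifier as $h(x,a)=b_a+A_ax$ with $A_a\ne0$. Fairness on $D$ gives $A_0(\rho_{10}-\rho_{00})=A_1(\rho_{11}-\rho_{01})$, so $A_0/A_1\in\mathbb Q(\rho)$.

The record $(y,x,a)$ influences only the constraint for label $y$, by $(-1)^aA_a(x-\rho_{ya})/\Pr[y,a]$. Each $\rho_{ya}$ is irrational, and each ratio $\Pr[y,0]/\Pr[y,1]$ is transcendental over $\mathbb Q(\rho)$. So the rank is 8, and Lemma 3 gives the upper bound.

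Conversely, add geometric noise to all eight counts, compute the noisy rates $\hat\rho_{ya}$, and release
$$h(x,a)=\frac12+\frac{\min_b|\hat\rho_{1b}-\hat\rho_{0b}|}{2}\cdot\frac{x-\hat\rho_{0a}}{\hat\rho_{1a}-\hat\rho_{0a}}.$$
With probability $\tau^8-o(1)$, the noise vanishes and $h$ is exactly fair and non-trivial. □

## 5 Continuous features save one power of ε

Continuous features let a learner tune the rates to a simple fraction, which genericity prevented above. This lowers the exponent from 3 to 2, and no population allows a pure learner to lower it further. We assume that features and outputs lie in standard Borel spaces, with $h(x,a)$ jointly measurable.

**Theorem 3.** Consider the probability that a pure private learner releases a $c$-non-trivial $h$ with $\Gamma^Z(h)=0$.

(a) For every $X$, $D$ and $c>0$, it is at most $2\tau^2+o(1)$.

(b) If $X=[0,1]$ and $P_0,P_1$ have continuous positive densities, some pure learner makes it at least $\tau^2/16-o(1)$, with $c=1/5$.

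**Proof of (a).** Let $k(Z,h)$ be a jointly measurable density of $\mathcal A_n(Z)$ with respect to $\mathcal A_n(\emptyset)$. By privacy and Fubini's theorem, almost every $h$ satisfies
$$q\le k(Z+z,h)/k(Z,h)\le1/q$$
for almost every $(Z,z)$. Fix such an $h$ that is $c$-non-trivial. We bound the probability of fairness under the posterior law of $Z$ given $h$, uniformly in $h$.

Consider at most four disjoint sets of records, called cells, with expected counts $\lambda_i=\Omega(\sqrt n)$. Generate $Z$ from the records outside the cells, an infinite independent sequence of records for each cell, and a vector $v$ saying how many terms of each sequence to use. Given everything except $v$, the posterior of $v$ is
$$\psi(v)\propto k(Z(v),h)\prod_i\lambda_i^{v_i}/v_i!.$$

Raising $v_i$ by one multiplies $\psi$ by at least $q\lambda_i/(v_i+1)$. So $v_i$ stochastically dominates a Poisson($q\lambda_i$) variable, and every $v_i\ge n^{1/3}$ with probability $1-o(1)$.

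For such $v$ and bounded $u$, we have $\psi(v+u)\psi(v-u)\ge(1-o(1))q^{2|u|}\psi(v)^2$. By the inequality of arithmetic and geometric means,
$$\psi(v+u)+\psi(v-u)\ge(2-o(1))\,q^{|u|}\psi(v).\tag{7}$$

Call a value of $h(\cdot,a)$ *heavy* if its probability under $P_a$ is at least $n^{-1/2}$.

*Case 1: some group has at most one heavy value.* Use one cell, consisting of the positives of that group whose value is not heavy. Its $P_a$-mass is at least $c$, by the variance condition, and it is occupied with probability $1-o(1)$.

Condition on everything except its first record. That record has posterior density at most $q^{-2}$ relative to its prior. Exact fairness determines its value under $h$. So fairness has probability at most $q^{-2}n^{-1/2}/c+o(1)$.

*Case 2: each group has two heavy values.* Use the four corresponding cells of positives, and condition on everything except $v$. Let $G$ be the set of $v$, with all $v_i\ge n^{1/3}$, on which $h$ is exactly fair. Fix an integer $R\ge1$.

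Let $b,b'$ be the chosen values of group 1, and put $\rho(v)=(\gamma_1^{Z(v)}(h)-b')/(b-b')$. Suppose group 1 has $m$ positives, and a move changes its count of $b$ by $i$ and its total by $j$. Then $\rho$ changes by
$$\frac{i-\rho j}{m+j}.\tag{8}$$
Call $v\in G$ *flat* if $\rho(v)=i/j$ for some integers with $|i|,|j|\le2R$. Distinct fractions of this kind differ by at least $1/(4R^2)$. So by (8), for large $n$, flat points within distance $2R$ have the same common rate.

Attach to each $v\in G$ a *patch*: the points $v+u$ with $|u|\le R$ and $u$ supported on two coordinates, chosen as follows.

- If $v$ is not flat, use the two cells of group 1. If two such patches meet, their centers agree on group 0 and so have the same rate. By (8) and non-flatness, the centers coincide.
- If $v$ is flat, use in each group the first cell whose value differs from the common rate. If two such patches meet, their centers have the same rate and so use the same cells. Changing the count of either cell changes its group's rate, so again the centers coincide.

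By (7), each patch has mass at least $(1-o(1))\psi(v)\sum_{u\in\mathbb Z^2,\,|u|\le R}q^{|u|}$. The sum tends to $\tau^{-2}$ as $R\to\infty$. Patches of the same kind are disjoint, so each of the two kinds of points has mass at most $\tau^2+o(1)$. □

**Proof of (b).** For each group, choose $\theta_a\in[0,1]$ with density proportional to
$$\exp\Big(-\frac\epsilon2\big|\#\{x>\theta\}-\#\{x\le\theta\}\big|\Big),$$
counting that group's positives. Release $h(x,a)=\mathbf 1[x>\theta_a]$. This is the exponential mechanism [3] run on disjoint data, so it is $(\epsilon,0)$-private.

Suppose the group has $2m$ positives. Let $G_i$ be the length of the spacing with $m+i$ points below it, and let $W=\sum_iq^{|i|}G_i$. The group's rate is exactly $\frac12$ with probability
$$\mathbb E[G_0/W]\ge(\mathbb EG_0)^2/\mathbb E[G_0W],$$
by the Cauchy–Schwarz inequality.

Scale the spacings by $2m$ times the density at the median. Any fixed finite set of them converges to independent standard exponentials. Their moments are uniformly bounded, because the quantile transform bounds them by a constant times the scaled uniform spacings. So the lower bound tends to $1/(1+1/\tau)\ge\tau/2$.

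Each group size is even with probability at least $\frac12$, and the groups are independent. Both rates therefore equal $\frac12$ with probability at least $\tau^2/16-o(1)$. On that event the thresholds converge to the medians, so both variances tend to $\frac14$. □

We have not determined the optimal constant in Theorem 3.

## 6 Brief summary of earlier work

The impossibility results of [1] and Agarwal [4] concern algorithms whose every output must be fair. The 2018 draft of [1] leaves open both approximate privacy and general constraints on the confusion matrix. Lemma 3 gives a quantitative answer to both, for finite feature spaces and differentiable constraints.

Jagielski et al. [5] privatize the post-processing of [2] with noisy counts and obtain an in-sample violation of $\tilde O(1/(\epsilon n))$. Theorem 1 concerns the tolerances below that scale. Khalili et al. [6] obtain perfect fairness in certain selection problems, with the probability taken over the mechanism's coins. Here fairness is required of the released classifier itself.

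Geometric noise is due to Ghosh, Roughgarden and Sundararajan [7]. Alvim et al. [8] and Asi and Duchi [9] bound the probability of privately returning the exact value of a query. Lemma 2(a) is the inequality behind their bounds, and the algorithms of Section 3 are distance-based mechanisms of the kind they study. In their setting each database has one correct answer, whereas a sample has a continuum of fair classifiers. The new step is to determine which nearby databases can share one. The principle that exact cancellation is likely only under arithmetic structure is familiar from inverse Littlewood–Offord theory [10].

## 7 Appendix

We verify (2). By symmetry we may permute coordinates and assume $u\ge0$. A coordinate $V$ of $\mu$ has $\Pr[V\le-j]=q^j/(1+q)$ for $j\ge0$. So the event $\{v_i\le0\}$ has probability $(1+\tau)/2$ under $\mu$, and at most $(1-\tau)/2$ after a shift with $u_i\ge1$.

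One such event gives $T(u)\ge\tau$. If $u$ has three nonzero entries, the majority of three such events gives $T(u)\ge\tau(3-\tau^2)/2$.

If $u_1\ge1$ and $u_2\ge2$, use the decreasing event $\{v_2\le0\}\cup\{v_2=1,\ v_1\le0\}$. Its probability drops least when $(u_1,u_2)=(1,2)$, and then it drops by
$$(1-q)+\tau^2q=\tau(2-\tau)=\tfrac12\tau(3-\tau^2)+\tfrac12\tau(1-\tau)^2.$$

Finally, suppose $u$ has $j$ entries equal to 1 and the rest zero. The likelihood ratio depends only on how many of the $j$ corresponding events occur. So $T(u)$ is the total variation distance between $\mathrm{Bin}(j,\frac{1+\tau}2)$ and $\mathrm{Bin}(j,\frac{1-\tau}2)$. This equals $\tau$ for $j=2$ and $\tau(3-\tau^2)/2$ for $j=4$. □

## References

[1] R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. Privacy ∩ Fairness. Draft, 2018. See also On the compatibility of privacy and fairness, UMAP Adjunct, 2019.

[2] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

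[3] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[4] S. Agarwal. Trade-offs between fairness and privacy in machine learning. IJCAI Workshop on AI for Social Good.

[5] M. Jagielski, M. Kearns, J. Mao, A. Oprea, A. Roth, S. Sharifi-Malvajerdi, J. Ullman. Differentially private fair learning. ICML, 2019.

[6] M. M. Khalili, X. Zhang, M. Abroshan, S. Sojoudi. Improving fairness and privacy in selection problems. AAAI, 2021.

[7] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[8] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano, C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188.

[9] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.

[10] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. Annals of Mathematics, 2009.
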